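\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\SU}{\mathsf{SU}}
\newcommand{\pauli}{\mathbf{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
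\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Approximate unitary designs from a system-size independent\\ number of random Pauli rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\small
We show that for all $n\ge1$ and $t\ge2$, a product of
$\calO(t\log^2t+\log t\,\log\frac1\eps)$ random Pauli rotations $e^{\ii\theta P/2}$ on $n$ qubits
is an $\eps$-approximate unitary $t$-design in diamond norm.
The product is also $\eps$-indistinguishable from a Haar random unitary by $t$ adaptive forward queries.
The number of rotations does not depend on $n$, whereas the optimal spectral gap of this walk gives $\calO(nt+\log\frac1\eps)$.
For $t\le2^{n-1}$ and $\eps\le1/2$ our bound is optimal up to a factor $\calO(\log^2t)$.
We obtain the lower half of the relative-error inequality; the upper half cannot hold at a length independent of $n$.
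The proof randomizes the $t$ copies one at a time, using monogamy of entanglement.
\end{quote}

\section{Introduction}

A random unitary is an approximate $t$-design if $t$ uses of it look like $t$ uses of a Haar random unitary.
Haah, Liu and Tan~\cite{HLT} obtained such designs on $n$ qubits by multiplying independent rotations $e^{\ii\theta P/2}$,
with $\theta$ uniform in $(-\pi,\pi)$ and $P$ uniform in the set $\pauli_n$ of nonidentity Pauli operators.
One rotation and one Haar random unitary act on $t$ copies by the channels
\begin{equation}
\calC_t:\rho\mapsto\E_{P,\theta}(e^{\ii\theta P/2})^{\otimes t}\rho\,(e^{-\ii\theta P/2})^{\otimes t},
\qquad
\calH_t:\rho\mapsto\E_{U\sim\SU(2^n)}U^{\otimes t}\rho\,U^{\dag\otimes t}.
\end{equation}
Their main theorem is a spectral gap $\Omega(1/t)$ for $\calC_t$, from which $\calC_t^k$ is $\eps$-close to $\calH_t$ at $k=\calO(nt^2+t\log\frac1\eps)$.
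The gap has since been determined exactly, and it gives $k=\calO(nt+\log\frac1\eps)$~\cite{BH,DF}.
The factor $n$ is the price of converting an operator norm into a diamond norm.
We prove that the same walk converges without it.
For maps, $\Phi\preceq\Phi'$ means that $\Phi'-\Phi$ is completely positive.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all integers $n\ge1$, $t\ge2$ and all $\eps\in(0,1)$,
\begin{equation}\label{eq:main}
(1-\eps)\calH_t\preceq\calC_t^k
\qquad\text{if}\qquad
k\ge C\left(t\log^2t+\log t\,\log\frac1\eps\right).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
For $n,t,\eps,k$ as in Theorem~\ref{thm:main}, we have $\norm{\calC_t^k-\calH_t}_\diamond\le2\eps$.
Moreover, let a quantum algorithm make at most $t$ adaptive queries to $U$, and none to its inverse, conjugate, transpose or controlled version.
Its acceptance probabilities for a product $U$ of $k$ random Pauli rotations and for a Haar random $U$ differ by at most $\eps$.
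\end{corollary}

Elementary arguments, given in Appendix~\ref{app:lower}, show how much room is left.

\begin{proposition}\label{prop:lower}
Let $2\le t\le2^{n-1}$.
\begin{enumerate}
\item[(i)] $\norm{\calC_t^k-\calH_t}_\diamond\ge3^{-k}$ for every $k$, and $\norm{\calC_t^k-\calH_t}_\diamond>1$ if $k<t/3$.
\item[(ii)] If $\calC_t^k\preceq2\calH_t$, then $k\ge2nt/\log_2(4t)$.
\end{enumerate}
\end{proposition}

Thus in this range of $t$, and for $\eps\le1/2$, the length in \eqref{eq:main} is optimal up to a factor $\calO(\log^2t)$.
We do not know whether that factor is needed.

\subsection{Previous convergence bounds}

Throughout, $N=2^n$.
Baer and Haah~\cite{BH} proved that the gap of the walk exceeds $1/16$ in every representation.
Dong and Fan~\cite[Corollary~3.5]{DF} showed that the gap of $\calC_t$ equals $N(N-3)/(8(N^2-1))$ for $n\ge3$ and $t\ge4$.
So the operator norm bound of~\cite{HLT} has reached its final form.
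To our knowledge, the best previous bound on the design length of this walk for general $n$ and $t$ is the resulting $\calO(nt+\log\frac1\eps)$, which holds with two-sided relative error~\cite[Lemma~1.4]{BH}.
At fixed $\eps$, Theorem~\ref{thm:main} replaces the factor $n$ by $\log^2t$.
This is an asymptotic improvement whenever $\log t=o(\sqrt n)$.
For larger $t$ the bound of~\cite{BH} is at least as good.

Independence of the system size was first found by Haferkamp et al.~\cite{HMH} for random Clifford unitaries interleaved with single-qubit gates.
They showed that $\calO(t^4\log^2t\,\log\frac1\eps)$ non-Clifford gates give a design in diamond norm when $n$ is at least of order $t^2$.
See~\cite{ZVGB} for related constructions, and~\cite{LOH} for the contrast between additive and relative error in such circuits.
Bittel and Leone~\cite{BL} obtained adaptive security with $\tilde\calO(t^2)$ non-Clifford gates at fixed error, by placing a design on $\Theta(t)$ qubits between two Clifford unitaries.
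The recent preprints~\cite{Opt,CW} also study the non-Clifford cost of designs, for other ensembles.
We have not compared our bounds with theirs in detail, and our claim of improvement concerns the Pauli rotation walk.
Smaller total gate counts are achieved by purpose-built circuits~\cite{LHL}.

\subsection{Implications}

\paragraph{Circuit size.}
With all-to-all connectivity, one rotation takes $\calO(n)$ Clifford gates and one single-qubit rotation, in depth $\calO(\log n)$~\cite{HLT}.
At fixed error, the design of Corollary~\ref{cor:main} therefore has $\calO(nt\log^2t)$ gates and depth $\calO(t\log^2t\,\log n)$.
Only $\calO(t\log^2t)$ of the gates are non-Clifford, and no relation between $n$ and $t$ is required.

\paragraph{Two time scales.}
Fix $t\ge2$ and $\eps\le 1/2$, and let $n$ grow.
The inequality $(1-\eps)\calH_t\preceq\calC_t^k$ holds after a bounded number of steps.
By Proposition~\ref{prop:lower} and~\cite{BH}, the inequality $\calC_t^k\preceq(1+\eps)\calH_t$ takes $\Theta(n)$ steps.

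\subsection{Overview of the argument}

Suppose that the output on $t$ copies, outside a part of small trace, has eigenvalues at most $\gamma$ times those of the maximally mixed state.
Then the constant gap finishes the job in $\calO(\log\gamma)$ steps.
Initially $\gamma$ can be $N^{2t}$, and we will reach $\gamma=t^{\calO(t)}$ by induction on the number of copies.

The inductive step concerns an operator whose eigenvalues are at most $\Gamma$, but at most $\beta$ once any single copy is depolarized.
We show that $\calO(\log t)$ rotations bring a constant fraction of its trace down to eigenvalues $t^{\calO(1)}\sqrt{\beta\Gamma}$.
This essentially halves $\log(\Gamma/\beta)$.
The reason is as follows.
Averaging over the first angle leaves an eigenvector of $J_X=\sum_iX^{(i)}$, where $X$ is the first axis transported by the later rotations.
The eigenvalue is typically of order $\sqrt t$.
On the other hand, a random Pauli operator on any one copy moves a vector out of the space of large eigenvalues.
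So $J_X$ has mean nearly zero on the part of the vector that stays in this space.
If its second moment there is $\calO(t)$, then a constant fraction of the vector must have left.

The trivial bound on the second moment is $t^2$.
We get $\calO(t)$ from an operator inequality $\sum_Qc_Q^2J_Q^2\preceq4t\one$, where $X=\sum_Qc_QQ$.
It resembles the Casimir identity of~\cite{HLT}, but its weights are supported on only polynomially many Pauli operators in $t$.
Finally, a separate argument reduces $\log\Gamma$ to a polynomial in $t$ at the outset, so that $\calO(\log t)$ halvings per copy suffice at fixed $\eps$.

Several tools are borrowed.
The projectors of Section~\ref{sec:parity} come from the theory of the Clifford commutant~\cite{ZKGG,GNW}.
Truncating large eigenvalues and then using a weighted $2$-norm is the method of smooth entropies~\cite{Ren}.
The passage from diamond norm to \eqref{eq:main} is modeled on the passage from total variation to separation for random walks on groups~\cite{AD}.

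\section{Tensor representations and eigenvalue excess}

Fix $t\ge2$ and put
\begin{equation}\label{eq:standing}
m=\lceil C_1\log t\rceil,\qquad\text{assuming}\quad n\ge10m,
\end{equation}
where $C_1$ is a sufficiently large absolute constant.
The assumption on $n$ stays in force until the proof of Theorem~\ref{thm:main}, where it is removed.
It implies $t\le N/2$.

We work with $s\le t$ copies of $\CC^N$ and a finite dimensional reference system $R$, and write $\calC$ for $\calC_s\otimes\mathrm{id}_R$.
For a matrix $X$, let $X^{(i)}$ be its action on copy $i$.
For $w\subseteq[s]$ put
\[
X^w=\prod_{i\in w}X^{(i)},\qquad J_X^w=\sum_{i\in w}X^{(i)},\qquad J_X=J_X^{[s]}.
\]
The operator $J_P$ has at most $s+1$ eigenvalues $z$, all integers of the same parity.
If $F_{P,z}$ are its spectral projectors, averaging over $\theta$ gives
\begin{equation}\label{eq:pinch}
\calC(\rho)=\E_P\sum_zF_{P,z}\,\rho\,F_{P,z}.
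\end{equation}
We often factor a positive operator as $\varphi\varphi^\dag$ and treat $\varphi$ as a vector, with inner product $\Tr\varphi^\dag\varphi'$ and norm $\norm\cdot_2$.
An unlabeled norm is the operator norm.

Pauli operators are identified with their labels in $\FF_2^{2n}$, and $\ip PQ\in\FF_2$ is the symplectic form.
If $r\le N^2/2$, the law of $r$ independent elements of $\pauli_n$ is at most twice the uniform law on $(\FF_2^{2n})^r$.
We call this \emph{the factor-two comparison}.

We use the following result.

\begin{theorem}[{\cite[Theorem~1.3(1)]{BH}}]\label{thm:gap}
For every $n\ge1$ and every finite dimensional unitary representation $\pi$ of $\SU(N)$,
\[
\norm[\Big]{\E_{P\sim\pauli_n,\;\theta\sim[0,2\pi)}\pi(e^{\ii\theta P})-\E_{U\sim\SU(N)}\pi(U)}\le\frac{15}{16}.
\]
\end{theorem}

In particular $\norm{\calC_t^k-\calH_t}_{2\to2}\le(15/16)^k$.
For $0<\abs w<N$ the representation $U^{\otimes\abs w}$ has no invariant vector, because the center acts nontrivially.
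Hence, with $K(\cdot)$ the projector onto the kernel,
\begin{equation}\label{eq:kernel}
\E_PK(J_P^w)\preceq\tfrac{15}{16}\one .
\end{equation}

For $\sigma\succeq0$ and $\gamma\ge0$, define the \emph{excess}
\[
\Psi_\gamma(\sigma)=\Tr(\sigma-\gamma\one)_+=\max_{0\preceq\Lambda\preceq\one}\Tr\Lambda(\sigma-\gamma\one).
\]
It is nondecreasing in $\sigma$, nonincreasing in $\gamma$, and does not increase under unital channels.
Writing $\one[\,\cdot\,]$ for a spectral projector, we also have
\begin{equation}\label{eq:excess}
\Psi_{\gamma+\gamma'}(\sigma+\sigma')\le\Psi_\gamma(\sigma)+\Psi_{\gamma'}(\sigma'),
\qquad
\Tr\big(\sigma\,\one[\sigma>2\gamma]\big)\le2\Psi_\gamma(\sigma).
\end{equation}

\begin{definition}
A state on $s$ copies and $R$ is \emph{flat} if its marginal on $R$ is maximally mixed.
With $u_s=1/(N^s\dim R)$, let
\[
h_k(s,\gamma)=\sup_{R}\ \sup_{\rho\text{ flat}}\Psi_{\gamma u_s}(\calC^k\rho).
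\]
\end{definition}

The function $h_k(s,\gamma)$ is nonincreasing in $k$ and $\gamma$, and $h_k(0,1)=0$.
Let
\[
\calD_i(\sigma)=\E_{Q\sim\FF_2^{2n}}Q^{(i)}\sigma Q^{(i)}=N^{-1}\one^{(i)}\otimes\Tr_i\sigma
\]
be the channel that depolarizes copy $i$.
Tracing out a copy preserves flatness and turns $\calC_s$ into $\calC_{s-1}$.
So for flat $\rho$,
\begin{equation}\label{eq:marginal}
\Psi_{\beta u_s}(\calD_i\calC^k\rho)\le h_k(s-1,\beta).
\end{equation}

\section{Random Pauli rotations and parity checks}\label{sec:parity}

Let $w\subseteq[s]$ be nonempty.
If $4$ divides $\abs w$, then $P\mapsto P^w$ is a representation of $\FF_2^{2n}$.
In that case let $\Pi_{w,x}$, for $x\in\FF_2^{2n}$, project onto the space where $P^w=(-1)^{\ip Px}$ for all $P$.
For all other $w$ put $\Pi_{w,x}=0$.
Write $\Pi_w=\Pi_{w,0}$.
The Pauli commutation relations give
\begin{equation}\label{eq:shift}
\Pi_{w,x}\,P^v=P^v\,\Pi_{w,\,x+\abs{v\cap w}P}\qquad(v\subseteq[s]).
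\end{equation}

\begin{lemma}\label{lem:average}
For nonempty $w$, we have $\norm{\E_{P\sim\pauli_n}P^w-\Pi_w}\le2N^{-1/2}$.
\end{lemma}

\begin{proof}
Including the identity changes the average by at most $2/(N^2-1)\le N^{-1/2}$.
The average over all labels is $\Pi_w$ if $4$ divides $\abs w$.
In general it is the $n$-th tensor power of $\frac14\big(\one+\sum_{a=x,y,z}(\sigma^a)^{\otimes\abs w}\big)$.
For odd $\abs w$ the three terms of the sum anticommute, and this operator has norm $(1+\sqrt3)/4$.
For $\abs w\equiv2\pmod4$ they commute and their product is $-\one$, so the norm is $1/2$.
Both values are below $2^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $U$ be a product of $r$ random Pauli rotations.
For nonempty $w$ and $\norm\varphi_2=1$,
\[
\big(\E\norm{\Pi_wU^{\otimes s}\varphi}_2^2\big)^{1/2}\le e^{-r/64}+128/N .
\]
\end{lemma}

\begin{proof}
Expand $e^{\ii\theta J_P^w/2}$ in the operators $P^v$ with $v\subseteq w$.
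The terms with even $\abs v$ sum to $\cos(\theta J_P^w/2)$, and the others to $\ii\sin(\theta J_P^w/2)$.
By \eqref{eq:shift}, any unit vector $\psi$ satisfies
\[
\norm{\Pi_we^{\ii\theta J_P/2}\psi}_2\le\norm{\cos(\theta J_P^w/2)\Pi_w\psi}_2+\norm{\Pi_{w,P}\psi}_2 .
\]
We have $\E_\theta\cos^2(\theta J_P^w/2)=\frac12(\one+K(J_P^w))$, whose average over $P$ is at most $\frac{31}{32}\one$ by \eqref{eq:kernel}.
Also $\E_P\norm{\Pi_{w,P}\psi}_2^2\le1/(N^2-1)$.
If $a_r$ is the left side of the claim, Minkowski's inequality gives $a_{r+1}\le(1-\frac1{64})a_r+2/N$, and $a_0\le1$.
\end{proof}

\begin{corollary}\label{cor:anti}
For $1\le s\le t$ and any state $\rho$,
\[
\E_P\sum_{\abs z\ge\sqrt s/2}\Tr\big(F_{P,z}\,\calC^m(\rho)\big)\ge\frac1{16}.
\]
\end{corollary}

\begin{proof}
Let $z$ be the outcome of measuring $J_P$ on $\calC^m(\rho)$, with $P$ random.
By the two lemmas and \eqref{eq:standing}, every nonempty $w$ satisfies
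\[
\abs[\Big]{\E_P\Tr\big(P^w\calC^m(\rho)\big)}\le(e^{-m/64}+128/N)^2+2N^{-1/2}\le\frac1{4t^2}.
\]
Expanding $J_P^2$ and $J_P^4$ gives $\E z^2\ge s-s^2/(4t^2)\ge3s/4$ and $\E z^4\le3s^2+s^4/(4t^2)\le4s^2$.
By Cauchy--Schwarz, $\E z^2\le s/4+2s\Pr[z^2\ge s/4]^{1/2}$.
\end{proof}

\section{A first bound on the eigenvalues}

The next estimate is crude, but it is independent of $n$.
Only the double logarithm of $\Gamma_0$ will matter.

\begin{proposition}\label{prop:first}
Let $\tau\ge t$, and put $r=\lceil300\tau\rceil$, $k_0=2r$ and $\Gamma_0=2^{20t^2r}$.
Then $h_{k_0}(s,\Gamma_0)\le e^{-\tau}$ for $1\le s\le t$.
\end{proposition}

\begin{proof}
Let $\rho$ be flat.
Then $u_s\one=\calD_1\cdots\calD_s(\rho)\succeq N^{-2s}\rho$.
This settles the case $n<10tr$, so assume $n\ge10tr$.
Let $U_0,U_1$ be independent products of $r$ rotations, and put $\varphi_0=U_0^{\otimes s}\sqrt\rho$.

(Step 1: removing the ranges of all $\Pi_w$.)
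Let $Z=\prod_{w\ne\emptyset}(\one-\Pi_w)$, in any fixed order, and let $\psi=Z\varphi_0$.
Telescoping gives $\norm{\varphi_0-\psi}_2\le\sum_w\norm{\Pi_w\varphi_0}_2$.
By Lemma~\ref{lem:decay},
\begin{equation}\label{eq:first1}
\big(\E\norm{\varphi_0-\psi}_2^2\big)^{1/2}\le2^t(e^{-r/64}+128/N)\le2e^{-3\tau}.
\end{equation}
Two nonzero projectors $\Pi_w,\Pi_{w'}$ commute if $\abs{w\cap w'}$ is even.
Otherwise \eqref{eq:shift} gives $\Pi_w\Pi_{w'}\Pi_w=N^{-2}\Pi_w$.
In both cases their commutator has norm at most $2/N$.
Moving $\Pi_w$ through $Z$ until it meets $\one-\Pi_w$, we obtain
\begin{equation}\label{eq:first2}
\norm{\Pi_w\psi}_2\le2^{t+1}/N\qquad\text{for all nonempty }w.
\end{equation}

(Step 2: the branches of $U_1$ are nearly orthogonal.)
Let $(P_j,\theta_j)_{j\le r}$ be the axes and angles of $U_1$.
Summing over tuples $v=(v_1,\dots,v_r)$ of subsets of $[s]$, write
\[
U_1^{\otimes s}=\sum_v\alpha_vX_v,\qquad
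X_v=P_r^{v_r}\cdots P_1^{v_1},\qquad
\alpha_v=\prod_j\big(\cos\tfrac{\theta_j}2\big)^{s-\abs{v_j}}\big(\ii\sin\tfrac{\theta_j}2\big)^{\abs{v_j}}.
\]
Note that $\sum_v\abs{\alpha_v}^2=1$.
Fix $\psi$ and $v\ne v'$.
Let $j$ be the largest index with $v_j\ne v'_j$, and let $w$ be the symmetric difference of $v_j$ and $v'_j$.
The factors with larger index cancel in $X_v^\dag X_{v'}$.
Averaging over $P_j$ by Lemma~\ref{lem:average} and then using \eqref{eq:shift}, we get
\[
\abs[\big]{\E\Tr(\psi^\dag X_v^\dag X_{v'}\psi)}\le2N^{-1/2}+\E\norm{\Pi_{w,x}\psi}_2,
\qquad x=\sum_{l<j}\abs{v'_l\cap w}P_l .
\]
If all $\abs{v'_l\cap w}$ in this sum are even, then $x=0$ and \eqref{eq:first2} applies.
Otherwise each value of $x$ has probability at most $1/(N^2-1)$, so $\E\norm{\Pi_{w,x}\psi}_2\le2/N$.
In either case the right side is at most $2^{t+2}N^{-1/2}$.

(Step 3: most branches depolarize.)
Call $v$ \emph{spanning} if $v_1,\dots,v_r$ span $\FF_2^s$.
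Under the probability distribution $\E_\theta\abs{\alpha_v}^2$ the sets $v_j$ are independent.
For nonempty $y\subseteq[s]$, the number $\abs{v_j\cap y}$ is even with probability $\frac12(1+\E\cos^{\abs y}\theta)\le\frac34$.
So $v$ fails to span with probability at most $2^t(3/4)^r$.
Since $(\sum_v\abs{\alpha_v})^2\le2^{tr}$, Step 2 gives
\begin{equation}\label{eq:first3}
\E\norm[\Big]{\sum_{v\text{ not spanning}}\alpha_vX_v\psi}_2^2\le2^t(3/4)^r+2^{tr+t+2}N^{-1/2}\le e^{-6\tau}.
\end{equation}

Let $\varphi_g=\sum_{v\text{ spanning}}\alpha_vX_v\psi$.
By Cauchy--Schwarz, $\varphi_g\varphi_g^\dag\preceq\sum_{v\text{ spanning}}X_v\psi\psi^\dag X_v^\dag$.
If $v$ is spanning and the $P_j$ are uniform in $\FF_2^{2n}$, the $s$ tensor factors of $X_v$ have independent uniform labels.
The marginal of $\psi\psi^\dag$ on $R$ is at most $\one/\dim R$, because $Z$ is a contraction acting only on the copies.
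The factor-two comparison now gives $\E\varphi_g\varphi_g^\dag\preceq2^{tr+1}u_s\one$.

Put $\varphi_b=U_1^{\otimes s}\varphi_0-\varphi_g$.
By \eqref{eq:first1} and \eqref{eq:first3}, $\E\norm{\varphi_b}_2^2\le9e^{-6\tau}$.
Since $\calC^{2r}\rho\preceq2\E\varphi_g\varphi_g^\dag+2\E\varphi_b\varphi_b^\dag$, the excess at $\Gamma_0u_s$ is at most $18e^{-6\tau}\le e^{-\tau}$.
\end{proof}

\section{A Casimir-type bound for short products}

Fix $P_0\in\pauli_n$.
Let $W=e^{\ii\theta_mP_m/2}\cdots e^{\ii\theta_1P_1/2}$ be a product of $m$ random rotations, and expand
\begin{equation}\label{eq:X}
X=WP_0W^\dag=\sum_Qc_QQ .
\end{equation}
The coefficients are real, and $\sum_Qc_Q^2=1$.
Only labels of the form $Q_x=P_0+\sum_jx_jP_j$, with $x\in\FF_2^m$, occur.

\begin{lemma}\label{lem:casimir}
For each $P_0$, the following event $\calG$ has probability at least $1/2$:
the labels $P_0,\dots,P_m$ are linearly independent, and
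\begin{equation}\label{eq:casimir}
\sum_Qc_Q^2J_Q^2\preceq4s\one\qquad\text{for all }s\le t.
\end{equation}
\end{lemma}

\begin{proof}
The implicit constants in this proof do not depend on $C_1$.
Let $I_j$ be the event that $P_0,\dots,P_j$ are linearly independent.
Then $\Pr[I_m]\ge1-2^{m+1}/(N^2-1)\ge0.9$.

Define probability distributions $\mu_j$ on nonzero labels, starting from the point mass $\mu_0$ at $P_0$.
To pass from $\mu_{j-1}$ to $\mu_j$, move a fraction $\sin^2\theta_j$ of the mass at $Q$ to $Q+P_j$ whenever $\ip Q{P_j}=1$.
On $I_m$ different branches reach different labels, so $c_Q^2=\mu_m(Q)$.

(Step 1: few Fourier coefficients of $\mu_m$ are large.)
Put $f_j(y)=\sum_Q\mu_j(Q)(-1)^{\ip Qy}$.
Then $\abs{f_j}\le1$ and
\begin{equation}\label{eq:frec}
f_j(y)=\begin{cases}
f_{j-1}(y)&\text{if }\ip{P_j}y=0,\\
\cos^2\theta_j\,f_{j-1}(y)+\sin^2\theta_j\,f_{j-1}(y+P_j)&\text{if }\ip{P_j}y=1.
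\end{cases}
\end{equation}
With $y$ uniform in $\FF_2^{2n}$, let $V_j=\E_yf_j(y)^2=\sum_Q\mu_j(Q)^2$ and $M_j=\E_yf_j(y)^{64}$.

On $I_j$ we have $V_j=\sum_Q\mu_{j-1}(Q)^2\big(1-2\sin^2\theta_j\cos^2\theta_j\,\one[\ip Q{P_j}=1]\big)$.
A nonzero label anticommutes with $P_j$ with probability at least $1/2$.
Hence $\E[V_j\one_{I_j}]\le(7/8)^j$.
Let $I'_j$ be the event that $I_j$ holds and $V_l\le360\,(0.9)^l$ for all $l\le j$.
Markov's inequality gives $\Pr[I_m\setminus I'_m]\le\frac1{360}\sum_{l\ge0}(35/36)^l=0.1$.

Now condition on the first $j-1$ rotations, and average the $64$th power of \eqref{eq:frec}.
The first case contributes at most $\frac12M_{j-1}+N^{-2}$, where the last term accounts for $y=0$.
In the second case put $y'=y+P_j$, so that the condition reads $\ip y{y'}=1$.
The law of $(y,y')$ is at most $1.01$ times that of an independent uniform pair.
For such a pair, the condition has probability at most $1/2$ given either member.
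We use
\[
(a+b)^{64}\le a^{64}+b^{64}+2^{64}(a^{63}b+ab^{63})\qquad(a,b\ge0)
\]
and $\E\cos^{128}\theta=\E\sin^{128}\theta\le(64\pi)^{-1/2}<0.071$.
By H\"older's inequality, the second case contributes at most
$0.08M_{j-1}+2^{66}M_{j-1}^{63/64}V_{j-1}^{1/2}$.
Young's inequality bounds the last term by $0.02M_{j-1}+\calO(V_{j-1}^{32})$.
Therefore
\[
\E[M_j\one_{I'_j}]\le0.6\,\E[M_{j-1}\one_{I'_{j-1}}]+\calO(0.9^{32j})+N^{-2}.
\]
Since $0.9^{32}<0.5$ and $N^{-2}\le0.6^m$, we obtain $\E[M_m\one_{I'_m}]=\calO(0.6^m)$.
So $M_m=\calO(0.6^m)$ on $I'_m$, outside an event of probability $0.1$.

(Step 2: the axes fit into about $m/2$ qubits.)
Let $\kappa$ be the dimension of the radical of the symplectic form on the span of $P_0,\dots,P_m$.
Suppose for a moment that $P_1,\dots,P_m$ are uniform in $\FF_2^{2n}$.
A fixed nontrivial linear combination of $P_0,\dots,P_m$ is independent of some $m-1$ of $P_1,\dots,P_m$, taken jointly.
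So it is a nonzero element of the radical with probability at most $2^{1-m}$.
The factor-two comparison gives $\E[(2^\kappa-1)\one_{I_m}]\le8$.
Hence $2^\kappa\le81$ on $I_m$, outside an event of probability $0.1$.

We have discarded probability at most $0.4$, and we now prove \eqref{eq:casimir} on the remaining event.
The span of the axes lies in a symplectic subspace of dimension $2\ell=m+1+\kappa$.
Conjugating by a Clifford unitary, we may assume that all axes act on the first $\ell$ qubits, and we ignore the other qubits.
This conjugation only relabels $\mu_m$ and $f_m$.
The set $\mathcal L=\{y\in\FF_2^{2\ell}:\abs{f_m(y)}>1/t\}$ satisfies
\begin{equation}\label{eq:sparse}
2^{-\ell}\abs{\mathcal L}\le2^\ell t^{64}M_m=\calO\big(t^{64}(0.6\sqrt2)^m\big)\le1/t,
\end{equation}
since $0.6\sqrt2<1$ and $C_1$ is large.

(Step 3: monogamy.)
By linear independence, there is an $\ell$-qubit Pauli operator $S$ with $-SP_j^TS=P_j$ for $0\le j\le m$.
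The map $Y\mapsto-SY^TS$ is a Lie algebra automorphism.
Every $Q$ in the support of $\mu_m$ is a multiple of a nested commutator of the $P_j$, so it is fixed by this map.
Thus
\[
B:=\sum_Qc_Q^2\,Q\otimes Q=-(\one\otimes S)\Big(\sum_Q\mu_m(Q)\,Q\otimes Q^T\Big)(\one\otimes S).
\]
Let $\Phi$ be the standard maximally entangled unit vector.
The vectors $(y\otimes S)\Phi$, for $y\in\FF_2^{2\ell}$, form an orthonormal eigenbasis of $B$ with eigenvalues $-f_m(y)$.
Let $E$ project onto the span of those with $y\in\mathcal L$.
Then $B\preceq E+\one/t$.

Write $B_{ij},E_{ij}$ for these operators on copies $i,j$, and let $i,j,l$ be distinct.
If $\chi,\chi'$ are maximally entangled unit vectors, the map $(\chi_{ij}^\dag\otimes\one_l)(\chi'_{il}\otimes\one_j)$ is $2^{-\ell}$ times a unitary.
So the nonzero part of $E_{ij}E_{il}$ is an $\abs{\mathcal L}\times\abs{\mathcal L}$ block matrix whose blocks have norm $2^{-\ell}$.
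By \eqref{eq:sparse}, $\norm{E_{ij}E_{il}}\le1/t$.
A sum of projectors has the same norm as its block Gram matrix, so
\[
\norm[\Big]{\sum_{j\ne i}E_{ij}}=\norm[\big]{(E_{ij}E_{il})_{j,l\ne i}}\le2 .
\]
Finally, $\sum_Qc_Q^2J_Q^2=s\one+\sum_i\sum_{j\ne i}B_{ij}\preceq(s+2s+s)\one$.
\end{proof}

\section{A convergence bound by induction on the number of copies}

Put
\[
c=10^{-5},\qquad L=2^{20}t^416^m=t^{\calO(1)},\qquad\mathcal W=\calC^{2m+1}.
\]

\begin{theorem}\label{thm:excess}
Assume \eqref{eq:standing}.
For every $\tau\ge t$ there are $k=\calO(\tau\log t)$ and $\gamma=\tau^{\calO(t)}$ such that
$h_k(t,\gamma)\le\tau^{\calO(t)}e^{-\tau/2}$.
\end{theorem}

\begin{proof}
Take $k_0$ and $\Gamma_0$ from Proposition~\ref{prop:first}, and abbreviate $H_j(s,\gamma)=h_{k_0+(2m+1)j}(s,\gamma)$.
We first derive the following recursion from Lemma~\ref{lem:halving} below.
If $1\le s\le t$, $a\ge0$, $\beta,\Gamma>0$ and $\gamma\ge L\sqrt{\beta\Gamma}$, then
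\begin{equation}\label{eq:recursion}
H_{j+1}(s,a+\gamma)\le(1-c)H_j(s,a)+c\,H_j(s,\Gamma)+L\,H_j(s-1,\beta).
\end{equation}

Let $\sigma$ be the image of a flat state after $k_0+(2m+1)j$ steps, and measure all thresholds in units of $u_s$.
By functional calculus, write $\sigma=\sigma^-+\sigma^0+\sigma^+$ with $\sigma^-=\min(\sigma,a)$ and $\sigma^+=(\sigma-a-\Gamma)_+$.
Then $0\preceq\sigma^0\preceq\Gamma\one$, $\sigma^0\preceq\sigma$, and $\Tr\sigma^0=\Psi_a(\sigma)-\Psi_{a+\Gamma}(\sigma)$.
Since $\mathcal W\sigma^-\preceq a\one$, we get from \eqref{eq:excess} and Lemma~\ref{lem:halving} that
\begin{align*}
\Psi_{a+\gamma}(\mathcal W\sigma)&\le\Psi_\gamma(\mathcal W\sigma^0)+\Psi_{a+\Gamma}(\sigma)\\
&\le(1-c)\Psi_a(\sigma)+c\,\Psi_{a+\Gamma}(\sigma)+L\max_i\Psi_\beta(\calD_i\mathcal W\sigma).
\end{align*}
Now \eqref{eq:marginal} and the monotonicity of $h$ give \eqref{eq:recursion}.

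Put $T=\lfloor\tau/c\rfloor$, $\lambda=1-c/2$ and $q=\lceil\log_2\log_2\Gamma_0\rceil$.
Then $e^{-\tau}\le\lambda^T\le2e^{-\tau/2}$ and $2^q=\calO(\tau^3)$.
Starting from $\beta_0=A_0=1$, define for $1\le s\le t$ and $1\le r\le q$
\begin{align*}
\Gamma_{s,0}&=\Gamma_0,&\Gamma_{s,r}&=TL\sqrt{\beta_{s-1}\Gamma_{s,r-1}},&\beta_s&=\Gamma_{s,q},\\
A_{s,0}&=1,&A_{s,r}&=3^r(2L/c)A_{s-1},&A_s&=A_{s,q}.
\end{align*}
We claim that
\begin{equation}\label{eq:claim}
H_j(s,\Gamma_{s,r})\le A_{s,r}\lambda^j\qquad(0\le j\le T),
\end{equation}
by induction on $(s,r)$ in lexicographic order.
The case $r=0$ is Proposition~\ref{prop:first}.
For $r\ge1$, put $x_j=H_j(s,j\Gamma_{s,r}/T)$, so that $x_0\le1$.
Apply \eqref{eq:recursion} with $\gamma=\Gamma_{s,r}/T$, $a=j\gamma$, $\Gamma=\Gamma_{s,r-1}$ and $\beta=\beta_{s-1}$.
The inductive hypothesis, with $H_j(0,1)=0$ when $s=1$, gives
\[
x_{j+1}\le(1-c)x_j+(cA_{s,r-1}+LA_{s-1})\lambda^j\le(1-c)x_j+\Big(\frac c3+\frac c6\Big)A_{s,r}\lambda^j .
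\]
Hence $x_j\le A_{s,r}\lambda^j$ for $j\le T$, and \eqref{eq:claim} follows.

Each increment of $r$ halves the distance from $\log\Gamma_{s,r}$ to $\log(T^2L^2\beta_{s-1})$.
By the choice of $q$, we have $\beta_s\le2T^2L^2\beta_{s-1}$, so $\beta_t=\tau^{\calO(t)}$.
Also $A_t=(3^q\cdot2L/c)^t=\tau^{\calO(t)}$.
Take $\gamma=\beta_t$ and $k=k_0+(2m+1)T$.
\end{proof}

\begin{lemma}\label{lem:halving}
Let $1\le s\le t$, let $\beta,\Gamma>0$, and let $0\preceq\rho\preceq\Gamma\one$ act on $s$ copies and $R$.
If $\gamma\ge L\sqrt{\beta\Gamma}$, then
\[
\Psi_\gamma(\mathcal W\rho)\le(1-c)\Tr\rho+L\max_i\Psi_\beta(\calD_i\mathcal W\rho).
\]
\end{lemma}

\begin{proof}
By scaling, assume $\Tr\rho=1$, and put $\sigma=\mathcal W\rho$.
We may assume $\Psi_\beta(\calD_i\sigma)\le1/L$ for all $i$, since otherwise the claim is trivial.
Define
\[
\Lambda=\one[\sigma>\gamma],\qquad\Theta_i=\one[\calD_i\sigma\le2\beta].
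\]
The projector $\Theta_i$ acts trivially on copy $i$.
From $\Lambda\preceq\sigma/\gamma$ and \eqref{eq:excess} we have
\begin{equation}\label{eq:three}
\Tr\Lambda\le\frac1\gamma,\qquad
\Theta_i\calD_i(\Lambda)\Theta_i\preceq\frac{2\beta}\gamma\one,\qquad
\Tr(\one-\Theta_i)\sigma=\Tr(\one-\Theta_i)\calD_i\sigma\le\frac2L .
\end{equation}

(Step 1: decomposing $\sigma$ into eigenvectors of $J_X$.)
The first $m$ steps of $\mathcal W$ give $\rho'=\calC^m\rho\preceq\Gamma\one$.
Use \eqref{eq:pinch} for the next step, and call its axis $P_0$.
Let $W$ be the product of the last $m$ rotations, and let $X$ be as in \eqref{eq:X}.
Put
\[
\varphi=W^{\otimes s}F_{P_0,z}\sqrt{\rho'},\qquad\varphi_1=\Lambda\varphi,\qquad\varphi_2=\varphi-\varphi_1.
\]
Let $\int$ denote expectation over $P_0$ and the last $m$ rotations, together with summation over $z$.
Then
\[
\int\varphi\varphi^\dag=\sigma,\qquad\norm\varphi\le\sqrt\Gamma,\qquad J_X\varphi=z\varphi .
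\]
Put $\delta=\int\norm{\varphi_2}_2^2$.
Since $\Psi_\gamma(\sigma)\le\Tr\Lambda\sigma=1-\delta$, it suffices to prove $\delta\ge c$.
We abbreviate $\langle Y\rangle=\Tr\varphi_1^\dag Y\varphi_1$.

(Step 2: Pauli operators leave the range of $\Lambda$.)
Let $Y$ be either $Q_x^{(i)}$, or $Q_x^{(i)}Q_{x'}^{(j)}$ with $i\ne j$ and $x\ne x'$.
Here $x,x',i,j$ are fixed, and $Y$ is random through the axes.
If $P_0,\dots,P_m$ were uniform in $\FF_2^{2n}$, the labels $Q_x,Q_{x'}$ would be independent and uniform.
The factor-two comparison gives $\E Y\Lambda Y\preceq2\calD_i(\Lambda')$, where $\Lambda'$ is $\Lambda$ or $\calD_j\Lambda$ respectively.
The map $\calD_i$ is self-adjoint and commutes with multiplication by $\Theta_i$.
So \eqref{eq:three} gives
\[
\E\norm{\Lambda\Theta_iY\Lambda}_2^2=\Tr\big(\Theta_i\Lambda\Theta_i\,\E Y\Lambda Y\big)
\le2\Tr\big(\Theta_i\calD_i(\Lambda)\Theta_i\Lambda'\big)\le\frac{4\beta}{\gamma^2}.
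\]
Splitting $Y=(\one-\Theta_i)Y+\Theta_iY$, we have for every outcome
\[
\abs{\langle Y\rangle}\le\norm{\varphi_1}_2\Big(\norm{(\one-\Theta_i)\varphi_1}_2+\sqrt\Gamma\,\norm{\Lambda\Theta_iY\Lambda}_2\Big).
\]
Now $\int\varphi_1\varphi_1^\dag=\Lambda\sigma\Lambda\preceq\sigma$, and $z$ takes at most $t+1$ values.
Cauchy--Schwarz and \eqref{eq:three} yield
\begin{equation}\label{eq:exit}
\int\abs{\langle Y\rangle}\le\sqrt{\frac2L}+\frac{2\sqrt{(t+1)\beta\Gamma}}\gamma\le\frac1{128\,t^24^m}.
\end{equation}

(Step 3: two moments of $J_X$.)
On the event $\calG$ of Lemma~\ref{lem:casimir} the labels $Q_x$ are distinct.
Write $c_x=c_{Q_x}$, so that $\abs{c_x}\le1$.
Using $X^2=\one$, we have
\[
J_X=\sum_i\sum_xc_xQ_x^{(i)},\qquad
J_X^2=\sum_xc_x^2J_{Q_x}^2+\sum_{i\ne j}\sum_{x\ne x'}c_xc_{x'}Q_x^{(i)}Q_{x'}^{(j)} .
\]
By \eqref{eq:exit} and \eqref{eq:casimir},
\begin{equation}\label{eq:moments}
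\int_\calG\abs{\langle J_X\rangle}\le\frac1{128},\qquad
\int_\calG\norm{J_X\varphi_1}_2^2\le4s+\frac1{128}\le5s .
\end{equation}

(Step 4: comparison with the eigenvalue.)
Since $\varphi_1$ is orthogonal to $\varphi_2$,
\[
z\norm{\varphi_1}_2^2=\Tr\varphi_1^\dag J_X\varphi=\langle J_X\rangle+\Tr(J_X\varphi_1)^\dag\varphi_2 .
\]
Thus \eqref{eq:moments} gives $\int_\calG\abs z\,\norm{\varphi_1}_2^2\le\frac1{128}+\sqrt{5s\delta}$.

On the other hand, $\norm\varphi_2^2=\Tr F_{P_0,z}\rho'$ does not depend on $W$, and $\Pr[\calG\mid P_0]\ge1/2$.
By Corollary~\ref{cor:anti}, the integral of $\norm\varphi_2^2$ over $\calG\cap\{\abs z\ge\sqrt s/2\}$ is at least $1/32$.
Hence $\int_\calG\abs z\,\norm{\varphi_1}_2^2\ge\frac{\sqrt s}2(\frac1{32}-\delta)$.
Combining the two bounds and dividing by $\sqrt s\ge1$ gives $\frac1{128}\le\frac\delta2+\sqrt{5\delta}$.
This forces $\delta\ge10^{-5}$.
\end{proof}

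It remains to pass from the excess to the diamond norm, and from there to the completely positive order.

\begin{lemma}\label{lem:diamond}
If $h_k(t,\gamma)\le\delta$, then for every integer $k'\ge0$,
\[
\norm{\calC_t^{k+k'}-\calH_t}_\diamond\le12\sqrt\delta+8\sqrt\gamma\,(15/16)^{k'}.
\]
\end{lemma}

\begin{proof}
The diamond norm is attained on a pure state $\psi$ of the copies and a reference $R$.
We may assume that its marginal on $R$ has full rank.
Split $R=\bigoplus_{b\ge0}R_b$, where $R_b$ carries the eigenvalues of this marginal in $(2^{-b-1},2^{-b}]$.
Round these eigenvalues up to $2^{-b}$.
This gives a vector $\psi'=\sum_b\sqrt{p_b}\,\psi_b$, where $\psi_b$ is a flat pure state with reference $R_b$, $p_b=2^{-b}\dim R_b$, and $\sum_bp_b\le2$.
We recover $\psi$ from $\psi'$ by a contraction on $R$, so it suffices to bound the output on $\psi'$.

Let $\sigma=\calC^k(\psi'\psi'^\dag)$, with blocks $\sigma_{bb'}$, and put $\omega_b=2^{-b}N^{-t}$.
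By hypothesis, $\Psi_{\gamma\omega_b}(\sigma_{bb})\le p_b\delta$.
Let $\Lambda=\bigoplus_b\one[\sigma_{bb}\le2\gamma\omega_b]$ and $\tilde\sigma=\Lambda\sigma\Lambda$.
By \eqref{eq:excess}, $\Tr(\one-\Lambda)\sigma\le4\delta$.
Cauchy--Schwarz then gives $\norm{\sigma-\tilde\sigma}_1\le2\sqrt{8\delta}\le6\sqrt\delta$.
Since $\tilde\sigma\succeq0$,
\[
\norm{\tilde\sigma_{bb'}}_2^2\le\norm{\tilde\sigma_{bb}}\Tr\tilde\sigma_{b'b'}\le2\gamma\,\omega_bp_{b'}.
\]
The operator $\omega=\bigoplus_b\omega_b\one$ acts only on $R$, and its trace on the full space is at most $2$.
We have
\[
\norm{\omega^{-1/4}\tilde\sigma\omega^{-1/4}}_2^2\le2\sum_{b\ge b'}2\gamma\,p_{b'}2^{-(b-b')/2}\le28\gamma .
\]
Let $\Delta=(\calC_t^{k'}-\calH_t)\otimes\mathrm{id}_R$.
By H\"older's inequality and Theorem~\ref{thm:gap},
\[
\norm{\Delta\tilde\sigma}_1\le\sqrt{\Tr\omega}\;\norm{\Delta(\omega^{-1/4}\tilde\sigma\omega^{-1/4})}_2\le\sqrt{56\gamma}\,(15/16)^{k'}.
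\]
Also $\norm{\Delta(\sigma-\tilde\sigma)}_1\le12\sqrt\delta$.
The lemma follows because $\calH_t\calC_t=\calH_t$.
\end{proof}

\begin{lemma}\label{lem:cp}
If $t\le N/2$ and $\norm{\calC_t^k-\calH_t}_\diamond\le\eta$, then
$\big(1-(2+4^tt!^2)\eta\big)\calH_t\preceq\calC_t^{3k}$.
\end{lemma}

\begin{proof}
Let $(\pi_\lambda,V_\lambda)$, for partitions $\lambda$ of $t$, be the inequivalent irreps in $U^{\otimes t}$, and let $d_\lambda=\dim V_\lambda$.
The hook-content formula gives $d_\lambda\ge(N/2)^t/t!$.
Equip $\mathcal K=\bigoplus_\lambda\End(V_\lambda)$ with the Hilbert--Schmidt inner product.
Its dimension $D$ is at most $N^{2t}$.
Define
\[
\xi_U=\bigoplus_\lambda\sqrt{d_\lambda}\,\pi_\lambda(U)\in\mathcal K,\qquad G_k=\E\xi_U\xi_U^\dag,
\]
where $U$ is a product of $k$ rotations.
By Schur orthogonality, the corresponding Haar average is $\one$.
The matrix $U^{\otimes t}$ is a fixed linear function of $\xi_U$.
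Comparing Choi matrices, we see that $G_{3k}\succeq(1-\eps)\one$ implies $(1-\eps)\calH_t\preceq\calC_t^{3k}$.

Left multiplication on $\mathcal K$ by $\pi(U)=\bigoplus_\lambda\pi_\lambda(U)$ is a subrepresentation of $U^{\otimes t}\otimes\one_R$ for a suitable $R$.
So the twirl of any state by this action is within trace norm $\eta$ of its Haar twirl.
The same holds for left multiplication by $\pi(U)^\dag$, since $U$ and $U^\dag$ have the same law.
It also holds for right multiplication by $\pi(U)^\dag$, which is equivalent to the complex conjugate representation.

Applying the first fact to the unit vector $\xi_\one/\sqrt D$ gives $\norm{G_k-\one}_1\le\eta D$.
Thus $Z=(\one-G_k)_+$ satisfies $0\preceq Z\preceq\one$, $\Tr Z\le\eta D$ and $G_k\succeq\one-Z$.

Let $Y=\bigoplus_\lambda Y_\lambda$ be a unit vector, and let $U_1,U_2,U_3$ be independent products of $k$ rotations.
The inner product of $Y$ with $\xi_{U_3U_2U_1}$ equals that of $Y'=\pi(U_3)^\dag Y\pi(U_1)^\dag$ with $\xi_{U_2}$.
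Hence $\ip Y{G_{3k}Y}=\Tr(\zeta G_k)$, where $\zeta$ is the average of the rank-one projectors onto $Y'$.
The state $\zeta$ is within trace norm $2\eta$ of the two-sided Haar twirl $\bigoplus_\lambda\norm{Y_\lambda}_2^2\,d_\lambda^{-2}\one$.
Therefore
\[
\ip Y{G_{3k}Y}\ge1-\Tr\zeta Z\ge1-2\eta-\frac{\eta D}{\min_\lambda d_\lambda^2}\ge1-(2+4^tt!^2)\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Composing with $\calC_t$ preserves the inequality in \eqref{eq:main}.
So it suffices to prove it for one value of $k$ of the stated order.

Suppose first that $n<10m$.
By Theorem~\ref{thm:gap} and the conversion of a gap into relative error in~\cite[Lemma~1.4]{BH} (see also~\cite{BHH}), the inequality holds for $k\ge16(nt\log4+\log\frac1\eps)$.
Here this threshold is $\calO(t\log t+\log\frac1\eps)$.

Suppose now that $n\ge10m$, and let $\tau\ge t$.
Combine Theorem~\ref{thm:excess} with Lemma~\ref{lem:diamond}, taking $k'=\lceil4\tau\rceil$.
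After $\calO(\tau\log t)$ steps the diamond distance is at most $\tau^{\calO(t)}e^{-\tau/4}$.
By Lemma~\ref{lem:cp}, three times as many steps give
\[
(1-\tau^{C_2t}e^{-\tau/4})\calH_t\preceq\calC_t^k
\]
for an absolute constant $C_2$.
Choose $\tau=C_3(t\log t+\log\frac1\eps)$, with $C_3$ so large that $C_2t\log\tau\le\tau/8$ and $\log\frac1\eps\le\tau/8$.
Then the error is at most $\eps$, and $k=\calO(t\log^2t+\log t\,\log\frac1\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Theorem~\ref{thm:main}, $\calC_t^k=(1-\eps)\calH_t+\eps\Phi$ for some channel $\Phi$.
This gives the diamond norm bound.

For the second claim, defer all measurements and pad the algorithm to exactly $t$ queries.
Its final state vector is a linear function of $U^{\otimes t}$.
Its average acceptance and rejection probabilities are therefore positive linear functionals of the Choi matrix of the $t$-copy channel.
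By Theorem~\ref{thm:main}, each is at least $1-\eps$ times its Haar value.
Since they sum to $1$, each differs from its Haar value by at most $\eps$.
\end{proof}

\appendix
\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) For $Q\in\pauli_n$, the operator $Q^{(1)}$ is annihilated by $\calH_t$.
It is an eigenvector of $\calC_t$ with eigenvalue $(N^2/2-1)/(N^2-1)\ge1/3$.
This proves the first claim.

By \eqref{eq:pinch}, $\calC_t$ has at most $N^2(t+1)\le N^3$ Kraus operators.
So the Choi state of $\calC_t^k$ has rank at most $N^{3k}$.
By Schur--Weyl duality and the hook-content formula, every eigenvalue of the Choi state of $\calH_t$ is at most $t!/(N^t(N/2)^t)\le N^{-t}$.
Measuring the support of the first state shows that the diamond distance is at least $2(1-N^{3k-t})$.
This exceeds $1$ if $3k<t$, since $N\ge4$.

(ii) As an operator on a space of dimension $N^{2t}$, the map $\calC_t$ is an average of orthogonal projectors.
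Its normalized trace is $\E\cos^{2t}(\theta/2)=\binom{2t}t4^{-t}\ge1/(2\sqrt t)$.
Jensen's inequality gives $\Tr\calC_t^k\ge N^{2t}(2\sqrt t)^{-k}$.
The trace of a completely positive map is nonnegative, so $\calC_t^k\preceq2\calH_t$ implies $\Tr\calC_t^k\le2\Tr\calH_t=2\,t!\le N^t$.
Hence $(2\sqrt t)^k\ge N^t$.
\end{proof}

\end{document}
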